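\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\power}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\pen}{mp}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[{\L}ukasiewicz Logic with Matching Pennies]{{\L}ukasiewicz Logic with Matching Pennies\\ for Coalitional Power in Mixed Strategies}
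\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The many-valued effectivity function of a game form records the truth degree that a coalition can secure with a pure strategy, and it is determined by its Boolean restriction. We ask which effectivity functions arise from finite game forms when each coalition may use a joint mixed strategy. We add to infinite-valued {\L}ukasiewicz logic one connective, $xy/(x+y)$, the value of matching pennies with stakes $x$ and $y$. The mixed effectivity function of every finite game form turns out to be definable in this language. Our main result is a converse for finitely many players and outcomes. If a playable function satisfies monotonicity and superadditivity with positive margins, then it equals the mixed effectivity function of a finite game form if and only if it is definable. We also show that every finite two-player game form whose outcomes are rational lotteries of full support has the same value function as a finite tree of sequential moves, chance moves and matching pennies. Examples with four outcomes show that neither margin can be dropped and that definability cannot be weakened to piecewise rationality.
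\end{abstract}
\maketitle

\section{Introduction}

A game form lists the strategies of the players and the outcome of each strategy profile. Its effectivity function retains only what each coalition can guarantee. A representation theorem goes in the opposite direction: it identifies the distributions of power for which suitable rules of a game exist. For guarantees of the form ``the outcome lies in $X$'', such theorems are due to Moulin \cite{Moulin}, Peleg \cite{Peleg}, Pauly \cite{Pauly}, and Goranko, Jamroga and Turrini \cite{GJT}. They underlie the semantics of Coalition Logic.

Kroupa and Teheux \cite{KT} replace the set $X$ by a function $f$ from outcomes to a finite {\L}ukasiewicz chain, which may be read as a utility function. They measure the power of a coalition by the maxmin of $f$ over pure strategies and characterize the resulting functions. They also show that these functions are determined by their Boolean restrictions \cite[Section 4]{KT}, so the additional truth degrees separate no new game forms. A coalition that wants to secure utility has, however, good reason to randomize, and then degrees do carry new information. This leads to our question: \emph{which many-valued effectivity functions are realized, exactly, by finite game forms played in mixed strategies?}

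The closest results known to us concern a single pair of opponents. Building on Kolokoltsov \cite{Kol}, Akian, Gaubert and Hochart \cite[Corollaries 4.3 and 4.5]{AGH} represent every monotonic, additively and positively homogeneous function by a game with infinitely many actions, and approximate it by finite games. The value of a finite game is piecewise rational in the payoffs, by the theorem of Shapley and Snow \cite{SS}. Ashkenazi-Golan, Solan and Zseleva \cite{ASZ} prove that every continuous piecewise rational function of one parameter on a compact interval is the value of a matrix with affine entries. In our problem there are several parameters, the entries must be outcomes, and a single finite game form must serve all coalitions at once.

Our answer is in the spirit of McNaughton's theorem \cite{McN}, since it matches a class of functions with a propositional language. Sections \ref{sec:forms} and \ref{sec:play} introduce mixed effectivity functions and their playability conditions. The playable functions form a convex set, and we call the members of its algebraic interior strictly playable. In Section \ref{sec:lang} we add one binary connective to {\L}ukasiewicz logic and show that it suffices to define the values of matrix games of all sizes (Theorem \ref{thm:val}). Section \ref{sec:rep} contains the main result, Theorem \ref{thm:main}: a strictly playable function comes from a finite game form if and only if it is definable. The main step is the elimination of negation from a formula that defines a strictly monotonic mean, which turns the formula into a game tree (Theorem \ref{thm:two}). The equivalence fails on the boundary of the set of playable functions (Proposition \ref{prop:ex}), and we do not characterize the representable functions there. Appendix \ref{app} states the facts about matrix games that we use.

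\section{Game forms and mixed effectivity functions}\label{sec:forms}

Throughout, $N=\{1,\dots,|N|\}$ and $S$ are finite sets with at least two elements each. Subsets $C\subseteq N$ are \emph{coalitions}, $\overline C=N\setminus C$, and $C$ is \emph{nontrivial} if $C\neq\varnothing,N$. The set of probability vectors on a finite set $X$ is $\Delta(X)$. Members of $\Delta(S)$ are \emph{lotteries}, and $\Delta^\circ(S)$ is the set of lotteries of full support. For $f\in\R^S$, let $\av f$ be the arithmetic mean of its coordinates and let $\osc f=\max f-\min f$. We identify numbers with constant functions and write $x^+=\max(x,0)$.

\begin{definition}
A \emph{finite game form} $G=(N,\{\Sigma_i\mid i\in N\},S,o)$ consists of nonempty finite strategy sets $\Sigma_i$ and a map $o$ from $\prod_i\Sigma_i$ onto $S$. Put $\Sigma_C=\prod_{i\in C}\Sigma_i$. The \emph{mixed effectivity function} of $G$ is
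\[
M_G(C,f)=\max_{\mu\in\Delta(\Sigma_C)}\ \min_{\sigma_{\overline C}\in\Sigma_{\overline C}}\ \sum_{\sigma_C\in\Sigma_C}\mu(\sigma_C)\,f(o(\sigma_C\sigma_{\overline C})),\qquad C\subseteq N,\ f\in\R^S.
\]
A map $E\colon\power N\times\R^S\to\R$ is \emph{representable} if $E=M_G$ for a finite game form $G$.
\end{definition}

Thus the members of a coalition may correlate their choices, while the game form itself has no chance moves. The number $M_G(C,f)$ is the value of a matrix game with rows $\Sigma_C$ and columns $\Sigma_{\overline C}$. A coalition can force a set $X$ with a pure strategy exactly when $M_G(C,\chi_X)=1$, where $\chi_X$ is the characteristic function of $X$. Hence $M_G$ determines the effectivity functions of \cite{KT}. The first example below shows that the converse fails.

\begin{example}
(i) Two players each name a number in $\{1,\dots,k\}$, where $k\geq2$, and the outcome records whether they agree. The pure effectivity function does not depend on $k$. The mixed effectivity of either player for agreement is $1/k$.

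(ii) Two players each show a coin. The outcomes are two heads, two tails and a mismatch, with payoffs $x$, $y$ and $z$. The mixed effectivity of either player is
\[
\pen(x,y,z)=\val\begin{pmatrix}x&z\\ z&y\end{pmatrix}.
\]
For $x,y\geq0$ put $x\star y=xy/(x+y)$, with $0\star0=0$. Then $\pen(x,y,0)=x\star y$ for $x,y\geq 0$, and for all real $x,y,z$,
\begin{equation}\label{eq:mp}
\pen(x,y,z)=z+\big((x-z)^+\star(y-z)^+\big)-\big((z-x)^+\star(z-y)^+\big).
\end{equation}
\end{example}

\section{Playability of real-valued effectivity functions}\label{sec:play}

Expectation does not commute with the truncated doubling maps used to define homogeneity in \cite{KT}. It does commute with affine maps, which suggests the following substitute.

\begin{definition}
A \emph{mean} is a map $V\colon\R^S\to\R$ that is nondecreasing in each coordinate and satisfies $V(af+b)=aV(f)+b$ for all $a\geq0$ and $b\in\R$. It is \emph{strict} if there is $\delta>0$ such that
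\begin{equation}\label{eq:strict}
V(f+g)\geq V(f)+\delta\sum_{s\in S}g(s)\qquad\text{for all $f$ and all $g\geq0$.}
\end{equation}
\end{definition}

Every mean satisfies $V(f)-V(g)\leq\max(f-g)$, so it is $1$-Lipschitz for the maximum norm. It maps $[0,1]^S$ into $[0,1]$ and is determined by its restriction to the compact set
\[
Z=\{f\in[0,1]^S\mid \min f=0,\ \max f=1\}.
\]

\begin{definition}\label{def:play}
A map $E\colon\power N\times\R^S\to\R$ is \emph{playable} if, for all $f,g\in\R^S$,
\begin{enumerate}
\item[(P1)] $E(C,-)$ is a mean for every $C$, and $E(N,f)=\max f$;
\item[(P2)] $E(\overline C,f)=-E(C,-f)$ for every $C$;
\item[(P3)] $E(C\cup D,f+g)\geq E(C,f)+E(D,g)$ whenever $C\cap D=\varnothing$.
\end{enumerate}
It is \emph{strictly playable} if, in addition,
\begin{enumerate}
\item[(S1)] the mean $E(C,-)$ is strict for every nontrivial $C$;
\item[(S2)] there is $\delta>0$ such that
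\[
E(C\cup D,f+g)\geq E(C,f)+E(D,g)+\delta(\osc f+\osc g)
\]
for all $f,g$ and all disjoint nonempty $C,D$ with $C\cup D\neq N$.
\end{enumerate}
\end{definition}

From now on playability always has this meaning. The instances of (P3) in which $C$ or $D$ is empty, or $D=\overline C$, follow from (P1) and (P2).

\begin{proposition}\label{prop:play}
Every representable function is playable.
\end{proposition}
\begin{proof}
Condition (P1) follows from the definition and the surjectivity of $o$, and (P2) is the minimax theorem. For (P3), let $C\cup D$ use the product of optimal strategies of $C$ for $f$ and of $D$ for $g$.
\end{proof}

\begin{example}\label{ex:play}
(i) Let $N=\{1,2\}$. Each mean $V$ determines a unique playable function $E_V$ with $E_V(\{1\},-)=V$. Condition (S2) is vacuous, so $E_V$ is strictly playable exactly when $V$ is strict.

(ii) For arbitrary $N$, let $E_{\av}$ be the playable function with $E_{\av}(C,f)=\av f$ for nontrivial $C$. It satisfies (S1). For a three-element set $T\subseteq N$, let $E_T(C,f)$ be $\max f$ if $|C\cap T|\geq2$ and $\min f$ otherwise. This function is playable. If $T$ meets each of the disjoint sets $C$, $D$ and $\overline{C\cup D}$, then the difference of the two sides of (P3) for $E_T$ is
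\[
\max(f+g)-\min f-\min g\geq\max(\osc f,\osc g).
\]
Hence the average $E_0$ of $E_{\av}$ and all the $E_T$ is strictly playable.
\end{example}

\begin{remark}\label{rem:int}
If $E$ is playable and $0<\lambda\leq1$, then $(1-\lambda)E+\lambda E_0$ is strictly playable. If $E$ is strictly playable and $E'$ is playable, then $(1+\varepsilon)E-\varepsilon E'$ is playable for small $\varepsilon>0$, because the means of $E'$ are $1$-Lipschitz and the two sides of (P3) for $E'$ differ by at most $\osc f+\osc g$. So the strictly playable functions form the algebraic interior of the convex set of playable functions, relative to its affine hull.
\end{remark}

\section{A many-valued language for mixed effectivity functions}\label{sec:lang}

\subsection{Formulas and game trees}
We consider the formulas
\[
\phi::=1\mid X_s\mid\neg\phi\mid\phi\to\phi\mid\phi\star\phi\qquad(s\in S).
\]
They are interpreted in $[0,1]$ by $\neg x=1-x$, by $x\to y=\min(1,1-x+y)$, and by the operation $\star$. The usual connectives $x\oplus y=\min(1,x+y)$ and $x\odot y=(x+y-1)^+$ are definable. Each formula has a truth function $[0,1]^S\to[0,1]$.

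\begin{definition}
A mean is \emph{definable} if its restriction to $[0,1]^S$ is the truth function of a formula. A playable function $E$ is \emph{definable} if every $E(C,-)$ is.
\end{definition}

We compare formulas with two kinds of games whose payoffs are linear forms $\ip pf$. For now the vectors $p$ may have negative coordinates.

\begin{definition}
Let $K\subseteq\R^n$.
\begin{enumerate}
\item $\V(K)$ is the set of functions $f\mapsto\val(\ip{P_{ab}}f)_{a,b}$, where $P$ is a finite matrix with entries in $K\cap\Q^n$.
\item $\T(K)$ is the closure of the set of linear forms $\ip p-$, with $p\in K\cap\Q^n$, under $\max$, $\min$, rational convex combinations and $\pen$. An expression of this kind is a \emph{tree}, and the vectors $p$ in it are its \emph{leaves}. We write $\T_n=\T(\R^n)$, or $\T$ when $n$ is understood.
\end{enumerate}
\end{definition}

When its leaves are lotteries, a tree describes a game whose nodes are moves of one player, chance moves and rounds of matching pennies. All functions in $\T$ are positively homogeneous and vanish at the origin. For compact $K$, let $h_K(z)=\max_{p\in K}\ip pz$ be its support function.

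\begin{lemma}\label{lem:basic}
Let $K,K'\subseteq\R^n$.
\begin{enumerate}
\item $\T(K)+\T(K')\subseteq\T(K+K')$, and $\lambda\T(K)\subseteq\T(\lambda K)$ for $\lambda\in\Q$.
\item $\T_n$ is the closure of the coordinate functions under rational linear combinations, $u\mapsto u^+$ and $(u,v)\mapsto u^+\star v^+$. In particular, $\T$ is closed under substitution.
\item If $K$ is convex, then $\T(K)\subseteq\V(K)$.
\item If $K$ is compact and $W\in\V(K)$, then $W(f+z)-W(f)\leq h_K(z)$ for all $f,z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The four operations commute with adding the same number to all arguments. So we obtain a tree for $W+W'$ from a tree for $W$ by replacing each leaf $p$ with a copy of the tree for $W'$ whose leaves are translated by $p$. The operations also commute with multiplication by $\lambda\geq0$. A change of sign exchanges $\max$ and $\min$ and commutes with the other two operations, by \eqref{eq:mp}.

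(2) By (1), $\T_n$ is a rational vector space. It is closed under $u^+=\max(u,0)$ and $u^+\star v^+=\pen(u^+,v^+,0)$. The other inclusion follows from \eqref{eq:mp} and $\max(u,v)=u+(v-u)^+$.

(3) Let $(u_{ab})$ be a finite matrix of functions in $\V(K)$. Let the maximizer choose $a$ together with a row in the matrix of every $u_{a'b'}$. Let the minimizer choose $b$ together with a column in each of these matrices, and read the entry from the matrix of $u_{ab}$. By making all choices optimally and independently, either player guarantees $\val(u_{ab}(f))$. Hence $\V(K)$ is closed under $\max$, $\min$ and $\pen$. For a convex combination, play the matrices side by side and take the same combination of their entries.

(4) Passing from $f$ to $f+z$ raises each payoff by at most $h_K(z)$.
\end{proof}

By (3) and (4), every function in $\T$ is Lipschitz.

\begin{lemma}\label{lem:def}
A mean is definable if and only if it belongs to $\T$.
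\end{lemma}
\begin{proof}
For a formula $\phi$ put $\hat\phi(f)=\osc f\cdot\phi\big((f-\min f)/\osc f\big)$, and $\hat\phi(f)=0$ for constant $f$. Then $\hat1=\osc$, $\hat X_s(f)=f(s)-\min f$, and
\[
\widehat{\neg\phi}=\osc-\hat\phi,\qquad
\widehat{\phi\to\psi}=\osc-(\hat\phi-\hat\psi)^+,\qquad
\widehat{\phi\star\psi}=\hat\phi\star\hat\psi .
\]
So $\hat\phi\in\T$ by induction. If $\phi$ defines the mean $V$, then $V(f)=\min f+\hat\phi(f)$.

Conversely, call $u\colon[0,1]^S\to\R$ \emph{good} if $2^{-k}u^+$ and $2^{-k}(-u)^+$ are truth functions for some $k$. Since $x\star x=x/2$, this then holds for all larger $k$. The coordinates are good, and goodness is preserved by $-u$, $u^+$ and $u^+\star v^+$. It is preserved by division by positive integers because $x\star(x/m)=x/(m+1)$. It is preserved by sums because, for large $k$,
\[
2^{-k}(u+v)^+=\big(2^{-k}u^+\oplus2^{-k}v^+\big)\odot\neg\big(2^{-k}(-u)^+\oplus2^{-k}(-v)^+\big).
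\]
By Lemma \ref{lem:basic}(2), every member of $\T$ restricts to a good function. A mean $V\in\T$ has values in $[0,1]$ on the cube, so it is recovered from $2^{-k}V$ by $k$ applications of $x\mapsto x\oplus x$.
\end{proof}

\subsection{Definability of the value}
The formula of Shapley and Snow involves division and a distinction of cases, and neither is available in a language of Lipschitz functions. We show that a bounded form of division is enough. It is the operation that defines Arf rings in commutative algebra \cite{Arf,Lip}.

\begin{lemma}\label{lem:quot}
For every integer $c\geq1$ there is $q_c\in\T_3$ such that $q_c(x,y,z)=yz/x$ whenever $x\neq0$ and $|y|,|z|\leq c|x|$.
\end{lemma}
\begin{proof}
Put
\begin{align*}
r(x,y)&=|x|-2\big((|x|+y)^+\star(|x|-y)^+\big),\\
r'(x,y,z)&=r\big(x,\tfrac{y+z}2\big)-r\big(x,\tfrac{y-z}2\big).
\end{align*}
If $x\neq0$ and $|y|,|z|\leq|x|$, then $r(x,y)=y^2/|x|$ and $r'(x,y,z)=yz/|x|$. Take $q_1(x,y,z)=r'(x,y,r'(x,x,z))$ and $q_c(x,y,z)=c\,q_1(cx,y,z)$.
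\end{proof}

The next lemma carries out Gaussian elimination inside $\T$. A partition of unity replaces the choice of a pivot.

\begin{lemma}\label{lem:gauss}
For every $k\geq0$ there is a function $w_k(D,b,c)$ in $\T$, whose arguments are a $k\times k$ matrix and two vectors in $\R^k$, such that
\[
w_k(D,D^{\top}\xi,D\eta)=\xi^{\top}D\eta\qquad\text{whenever }\|\xi\|_1,\|\eta\|_1\leq1.
\]
\end{lemma}
\begin{proof}
We use induction, starting with $w_0=0$. Let $b=D^\top\xi$, $c=D\eta$ and $d=\max_{i,j}|D_{ij}|$. The numbers $|b_j|$, $|c_i|$ and $|\xi^\top D\eta|$ are at most $d$. If $d=0$, all arguments vanish and any member of $\T$ gives the right value. So assume $d>0$.

Suppose that $|D_{ij}|\geq d/2$, and define
\[
D'_{lm}=D_{lm}-\frac{D_{lj}D_{im}}{D_{ij}},\qquad
b'_m=b_m-\frac{b_jD_{im}}{D_{ij}},\qquad
c'_l=c_l-\frac{D_{lj}c_i}{D_{ij}}.
\]
Then $b'=D'^{\top}\xi$, $c'=D'\eta$ and
\[
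\xi^\top D\eta=\xi^\top D'\eta+\frac{b_jc_i}{D_{ij}}.
\]
All these quotients are computed by $q_2$. Row $i$ and column $j$ of $D'$ vanish, so after deleting them we can compute $\xi^\top D'\eta$ by $w_{k-1}$. We obtain $w^{ij}\in\T$ that equals $\xi^\top D\eta$ whenever $|D_{ij}|\geq d/2$. Replacing it by $\max(-d,\min(w^{ij},d))$, we may assume that $|w^{ij}|\leq d$ everywhere.

Put $\psi_{ij}=(2|D_{ij}|-d)^+$ and $\psi=\sum_{i,j}\psi_{ij}$, and note that $\psi\geq d$. Define
\[
w_k=\sum_{i,j}q_1(\psi,\psi_{ij},w^{ij}).
\]
This equals $\sum_{i,j}\psi_{ij}w^{ij}/\psi$, and $w^{ij}=\xi^\top D\eta$ whenever $\psi_{ij}>0$.
\end{proof}

\begin{theorem}\label{thm:val}
For all $m,k\geq1$, the value of an $m\times k$ matrix, as a function of its entries, belongs to $\T_{mk}$. Consequently $\T_n=\V(\R^n)$, and the mixed effectivity function of every finite game form is definable.
\end{theorem}
\begin{proof}
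We use induction on $m+k$. If $m=1$ or $k=1$, the value is a minimum or a maximum. Otherwise, let $L(A)$ be the largest value of a matrix obtained from $A$ by deleting one row, and let $U(A)$ be the smallest value obtained by deleting one column. Then $L,U\in\T$ and $L\leq\val\leq U$.

Let $v=\val A$ and take $I,J,x,y$ from Theorem \ref{thm:SS}. If $I$ omits a row, then $v=L(A)$. If $J$ omits a column, then $v=U(A)$. Since $|I|=|J|$, we get $\val=L$ when $m>k$ and $\val=U$ when $m<k$.

Let $m=k$. Either $L(A)=v=U(A)$, or $x^\top A=v\one^\top$ and $Ay=v\one$. For $2\leq i,j\leq k$ put
\[
D_{ij}=A_{ij}-A_{i1}-A_{1j}+A_{11},\qquad b_j=A_{11}-A_{1j},\qquad c_i=A_{11}-A_{i1}.
\]
In the second case, $\xi=(x_2,\dots,x_k)$ and $\eta=(y_2,\dots,y_k)$ satisfy $D^\top\xi=b$, $D\eta=c$ and $\xi^\top D\eta=A_{11}-v$. By Lemma \ref{lem:gauss}, in both cases
\[
\val A=\max\Big(L(A),\ \min\big(A_{11}-w_{k-1}(D,b,c),\ U(A)\big)\Big).
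\]
The remaining assertions follow from Lemma \ref{lem:basic}(2),(3) and Lemma \ref{lem:def}.
\end{proof}

\section{Representation of strictly playable effectivity functions}\label{sec:rep}

\subsection{Strict means and two-player games}
A definable mean has a tree, but its leaves need not be lotteries: a formula may use negation and be monotonic only through cancellation. For piecewise linear functions this is repaired by the max-min representation in terms of the linear pieces \cite{Ovc}. We prove a counterpart for all of $\T$, starting with a decomposition into nearly linear pieces. Let $|\cdot|$ be the Euclidean norm and $B$ its closed unit ball.

\begin{lemma}\label{lem:local}
Let $V\in\T_n$ and $\eta>0$. There are finite sets $I,J$, vectors $p_{ij}\in\Q^n$ and functions $W_{ij}\in\T(p_{ij}+\eta B)$ such that $V=\max_{i\in I}\min_{j\in J}W_{ij}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}(3), $V(f)=\val(\ip{P_{ab}}f)$ for an $m\times k$ matrix $P$ of rational vectors. Write $P(x,y)=\sum_{a,b}x_ay_bP_{ab}$. By Theorem \ref{thm:val}, we may fix a tree for the value of $m\times k$ matrices. Choose $\kappa\geq1$ with $\|t\|_1\leq\kappa$ for each of its leaves $t$.

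Triangulate the two simplices of mixed strategies with rational vertices, and let $X_i$ $(i\in I)$ and $Y_j$ $(j\in J)$ be the maximal simplices. Make the triangulations so fine that every set $P(X_i\times Y_j)$ has diameter at most $\eta/\kappa$. Put
\[
W_{ij}(f)=\max_{x\in X_i}\min_{y\in Y_j}\ip{P(x,y)}f .
\]
If $X_i$ contains a strategy that is optimal at $f$, then $W_{ij}(f)\geq V(f)$ for all $j$. If $Y_j$ contains one, then $W_{ij}(f)\leq V(f)$ for all $i$. Hence $V=\max_i\min_jW_{ij}$.

Let $x^1,\dots,x^m$ and $y^1,\dots,y^k$ be the vertices of $X_i$ and $Y_j$. Put $p_{ij}=P(x^1,y^1)$ and $r_{ab}=P(x^a,y^b)-p_{ij}$. Then $W_{ij}(f)=\ip{p_{ij}}f+\val(\ip{r_{ab}}f)$. We obtain a tree for $W_{ij}$ from the fixed tree by replacing each leaf $t$ with $p_{ij}+\sum_{a,b}t_{ab}r_{ab}$, which lies in $p_{ij}+\eta B$.
\end{proof}

Some $p_{ij}$ may be far from every slope of $V$. We remove them by taking convex combinations. The variational step in the proof resembles the arguments used for multidirectional mean value inequalities \cite{CL}.

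\begin{proposition}\label{prop:confine}
Let $K\subseteq\R^n$ be nonempty, compact and convex. Suppose that $V\in\T_n$ satisfies $V(f+z)-V(f)\leq h_K(z)$ for all $f,z$. Then $V\in\T(K+\varepsilon B)$ for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:local} with $\eta=\varepsilon/6$ and put $V_i=\min_jW_{ij}$. For $\lambda\in\Delta(J)$ write $W_{i\lambda}=\sum_j\lambda_jW_{ij}$ and $p_{i\lambda}=\sum_j\lambda_jp_{ij}$. By Lemma \ref{lem:basic}(3),(4),
\begin{equation}\label{eq:near}
|W_{i\lambda}(f+z)-W_{i\lambda}(f)-\ip{p_{i\lambda}}z|\leq\eta|z|.
\end{equation}
By taking a fine net in each face of $\Delta(J)$, choose a finite set $\Lambda$ of rational points of $\Delta(J)$ with the following property. For every $\mu\in\Delta(J)$ there is $\lambda\in\Lambda$ whose support is contained in that of $\mu$ and for which $|p_{i\lambda}-p_{i\mu}|\leq\eta$ for all $i$. Put
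\[
\Lambda_i=\{\lambda\in\Lambda\mid p_{i\lambda}\in K+5\eta B\}.
\]
For $\lambda\in\Lambda_i$, Lemma \ref{lem:basic}(1) gives $W_{i\lambda}\in\T(p_{i\lambda}+\eta B)\subseteq\T(K+\varepsilon B)$. It is therefore enough to prove that
\[
V=\max_{i\in I}\min_{\lambda\in\Lambda_i}W_{i\lambda}.
\]
Since $W_{i\lambda}\geq V_i$ and $V=\max_iV_i$, we only have to find, for each $i$ and $f$, some $\lambda\in\Lambda_i$ with $W_{i\lambda}(f)\leq V(f)$.

Fix $i$ and $f$. Let $K'=K+3\eta B$, so that $h_{K'}(z)=h_K(z)+3\eta|z|$. The continuous function
\[
\Phi(z)=V_i(f+z)-h_{K'}(z)
\]
is bounded above by $V(f)-3\eta|z|$, so it attains its maximum. From now on let $z$ be a maximizer, and put
\[
J_0=\{j\mid W_{ij}(f+z)=V_i(f+z)\},\qquad
K_0=\{p\in K'\mid\ip pz=h_{K'}(z)\}.
\]

We claim that $\conv\{p_{ij}\mid j\in J_0\}+\eta B$ meets $K_0$. Otherwise these compact convex sets are strictly separated, so there is a unit vector $e$ with
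\[
\min_{j\in J_0}\ip{p_{ij}}e-\eta>\max_{p\in K_0}\ip pe .
\]
Near $f+z$ we have $V_i=\min_{j\in J_0}W_{ij}$. By \eqref{eq:near}, the left side is thus a lower bound for $(V_i(f+z+te)-V_i(f+z))/t$ when $t>0$ is small. The right side is the directional derivative of $h_{K'}$ at $z$ in the direction $e$ \cite[Section 23]{Roc}. Hence $\Phi(z+te)>\Phi(z)$ for small $t>0$, a contradiction.

By the claim and the choice of $\Lambda$, there are $\lambda\in\Lambda$ supported in $J_0$ and $p\in K_0$ with $|p_{i\lambda}-p|\leq2\eta$. Then $\lambda\in\Lambda_i$, and \eqref{eq:near} gives
\begin{align*}
W_{i\lambda}(f)&\leq W_{i\lambda}(f+z)-\ip{p_{i\lambda}}z+\eta|z|\\
&\leq V_i(f+z)-\ip pz+3\eta|z|\\
&=V_i(f+z)-h_K(z)\ \leq\ V(f+z)-h_K(z)\ \leq\ V(f).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:two}
For $V\colon\R^S\to\R$ the following conditions are equivalent.
\begin{enumerate}
\item $V$ is a definable strict mean.
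\item $V\in\T(\Delta^\circ(S))$: it is the value of a finite tree of sequential moves, rational chance moves and matching pennies, with rational lotteries of full support at the leaves.
\item $V\in\V(\Delta^\circ(S))$: it is the value of a finite matrix of rational lotteries of full support.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\implies$(2). Let $n=|S|$ and take $\delta$ from \eqref{eq:strict}. The choice $g=1$ shows that $n\delta\leq1$. The set $K=\{p\in\Delta(S)\mid p\geq\delta\}$ has support function $h_K(z)=\delta\sum_sz(s)+(1-n\delta)\max z$. By \eqref{eq:strict},
\[
V(f+z)\leq V(f+\max z)-\delta\sum_s(\max z-z(s))=V(f)+h_K(z).
\]
By Lemma \ref{lem:def} and Proposition \ref{prop:confine}, $V$ has a tree with leaves in $K+\frac\delta2B$. Since $V(f)=\av f+V(f-\av f)$, we may replace every leaf $p$ with $p+\frac1n(1-\sum_sp(s))\one$. This is the orthogonal projection of $p$ onto the affine hull of $\Delta(S)$. It is rational and still within $\delta/2$ of $K$, so it belongs to $\Delta^\circ(S)$.

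(2)$\implies$(3) is Lemma \ref{lem:basic}(3).

(3)$\implies$(1). The value of a matrix of lotteries is a mean. It satisfies \eqref{eq:strict} with $\delta$ the least coordinate of an entry, and it is definable by Theorem \ref{thm:val} and Lemma \ref{lem:def}.
\end{proof}

\subsection{Game forms with any finite number of players}
Theorem \ref{thm:two} supplies a game for each division of $N$ into two coalitions. When there are three or more coalitions, the margin in (S2) allows each of them to announce its objective only approximately.

\begin{lemma}\label{lem:three}
Let $E$ be strictly playable, let $\delta$ be as in \textup{(S2)}, and put $\gamma=\delta/(3|N|)$. Let $C_1,\dots,C_r$ be a partition of $N$ into $r\geq3$ nonempty blocks, and let $g_1,\dots,g_r\in Z$. There is a rational lottery $p$ such that, for every $l$,
\[
\ip pf\geq E(C_l,f)\qquad\text{whenever }\|f-g_l\|_\infty\leq\gamma.
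\]
\end{lemma}
\begin{proof}
Let $(\lambda_1,\dots,\lambda_r)$ be a probability vector. Some weight, say $\lambda_1$, is at least $1/|N|$. Apply (S2) to $(C_1,\lambda_1g_1)$ and $(C_2,\lambda_2g_2)$, and add the other blocks by (P3). This gives
\[
\max\sum_l\lambda_lg_l=E\Big(N,\sum_l\lambda_lg_l\Big)\geq\sum_l\lambda_lE(C_l,g_l)+3\gamma .
\]
By the minimax theorem for the matrix $(g_l(s)-E(C_l,g_l))_{s,l}$, some lottery $p$ satisfies $\ip p{g_l}\geq E(C_l,g_l)+3\gamma$ for all $l$. A nearby rational lottery satisfies these inequalities with $2\gamma$ in place of $3\gamma$. The conclusion follows because $\ip p-$ and $E(C_l,-)$ are $1$-Lipschitz.
\end{proof}

The construction below uses two classical devices. Players name the coalition they wish to join, as in \cite[Section 26]{vNM}, and chance is simulated by a jointly controlled lottery \cite{AM}.

\begin{theorem}[Representation]\label{thm:main}
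A strictly playable function $E\colon\power N\times\R^S\to\R$ is the mixed effectivity function of a finite game form if and only if it is definable.
\end{theorem}
\begin{proof}
Necessity is part of Theorem \ref{thm:val}. Assume that $E$ is definable.

For one coalition $C$ in each complementary pair of nontrivial coalitions, Theorem \ref{thm:two} gives a matrix $P^C$ of rational lotteries with value $E(C,-)$. Denote its row set by $A_C$ and its column set by $A_{\overline C}$, and let $P^{\overline C}$ be its transpose. By (P2), $P^{\overline C}$ has value $E(\overline C,-)$.

Let $F\subseteq Z$ be a finite $\gamma$-net for the maximum norm. For each partition of $N$ into at least three blocks, and each assignment of members of $F$ to its blocks, fix a lottery as in Lemma \ref{lem:three}. Let $m$ be a common denominator of these lotteries and of the entries of all $P^C$. For each such lottery $p$, fix a map $\theta_p\colon\mathbb Z/m\to S$ that sends the uniform distribution to $p$.

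A strategy of player $i$ consists of
\begin{itemize}
\item a coalition $C^i$ containing $i$,
\item an action $a^i_C\in A_C$ for every nontrivial coalition $C$ containing $i$,
\item a function $g^i\in F$, an outcome $s^i\in S$ and a residue $t^i\in\mathbb Z/m$.
\end{itemize}
Given a profile, say that a nonempty coalition $C$ \emph{forms} if $C^i=C$ for all $i\in C$. Distinct coalitions that form are disjoint. Together with the remaining players, taken as singletons, they make up a partition $\pi$ of $N$. The least member of a block is its \emph{leader}.

If $\pi=\{N\}$, the outcome is $s^1$. Otherwise it is $\theta_p(\sum_it^i)$, where $p$ is selected as follows. If $\pi=\{C,\overline C\}$ with leaders $i$ and $j$, then $p$ is the entry of $P^C$ at $(a^i_C,a^j_{\overline C})$. If $\pi$ has at least three blocks, then $p$ is the lottery fixed for $\pi$ and the functions $g^i$ of its leaders. This defines a finite game form $G$. Its outcome map is onto, so $M_G$ and $E$ agree at $N$ and at $\varnothing$.

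Let $C$ be nontrivial and $f\in Z$. Let all members of $C$ name $C$. Let its leader $i$ choose $g^i$ within $\gamma$ of $f$, draw $a^i_C$ from an optimal strategy for $P^C$ at $f$, and independently draw $t^i$ uniformly. The other components are fixed arbitrarily. Against a pure strategy of $\overline C$, the partition $\pi$ does not depend on these draws and has $C$ as a block. Conditionally on $a^i_C$, the outcome is distributed according to the selected lottery. The expectation of $f$ is thus at least $E(C,f)$, by optimality if $\pi$ has two blocks and by Lemma \ref{lem:three} otherwise.

Hence $M_G(C,-)\geq E(C,-)$ on $Z$, and therefore on $\R^S$. The same holds for $\overline C$, and both functions satisfy (P2). Consequently
\[
M_G(C,f)=-M_G(\overline C,-f)\leq-E(\overline C,-f)=E(C,f).\qedhere
\]
\end{proof}

Without strictness, definability amounts to representability after an arbitrarily small admixture of the fixed function $E_0$ from Example \ref{ex:play}.

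\begin{corollary}
Let $E$ be playable and let $\lambda\in(0,1)$ be rational. Then $E$ is definable if and only if $(1-\lambda)E+\lambda E_0$ is representable.
\end{corollary}
\begin{proof}
The mixture is strictly playable by Remark \ref{rem:int}. The means of $E_0$ lie in the rational vector space $\T$, so the mixture is definable exactly when $E$ is.
\end{proof}

\begin{remark}
Suppose that a mean $V$ is obtained on $Z$ from the coordinates and rational constants by sums, products, $\max$, $\min$ and division by functions without zeros on $Z$. Since $Z$ is compact and $\osc=1$ on $Z$, Lemma \ref{lem:quot} shows that $V$ agrees on $Z$ with some $u\in\T$. Then $V(f)=\min f+u(f-\min f)$, so $V$ is definable. Every strictly playable function with means of this kind is therefore representable.
\end{remark}

\subsection{The role of the hypotheses}
We show that definability cannot be replaced by piecewise rationality, and that neither (S1) nor (S2) can be omitted. The ideal membership test in the first example is the one behind Lipman's strict closure of a ring \cite{Lip}.

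\begin{proposition}\label{prop:ex}
Let $S=\{1,2,3,4\}$. There are playable functions $E$ of each of the following kinds that are not representable.
\begin{enumerate}
\item $|N|=2$, and $E$ is strictly playable and piecewise rational with rational coefficients.
\item $|N|=2$, so that \textup{(S2)} holds, and $E$ is definable.
\item $|N|=3$, and $E$ is definable and satisfies \textup{(S1)}.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) On the cone $0\leq a,b\leq d$ put $\rho(a,b,d)=\min(b,a^3/(bd))$, with $\rho=0$ if $b=0$. This function is continuous. Where $a^3\leq b^2d$ we also have $a^2\leq bd$, so the partial derivatives of $\rho$ in $a,b,d$ are bounded in absolute value by $3,1,1$. Define
\[
V(f)=\av f+\tfrac1{40}\,\rho(f_1-\min f,\ f_2-\min f,\ \osc f).
\]
Adding $g\geq0$ to $f$ changes each argument of $\rho$ by at most $\sum_sg_s$. So $V$ is a strict mean with $\delta=\frac14-\frac5{40}$, and $E_V$ is strictly playable.

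Suppose that $E_V$ is representable, so that $V(f)=\val(\ip{P_{ab}}f)$ for some matrix $P$. For $0<u<1$, the value at $f=(u^5,u^7,0,1)$ is the polynomial
\[
v(u)=\tfrac14(1+u^5+u^7)+\tfrac1{40}u^8 .
\]
By Theorem \ref{thm:SS}, there is a nonsingular square submatrix $A(u)$ of the payoff matrix such that $x(u)^\top=v(u)\one^\top A(u)^{-1}$ and $y(u)=v(u)A(u)^{-1}\one$ are probability vectors. Fix rows and columns that work along a sequence $u\to0$. The coordinates of $x(u)$ and $y(u)$ are then rational functions of $u$. They are bounded along the sequence, so they have no pole at $0$, and each vector sums to $1$ identically. It follows that
\[
v(w)-v(u)=x(u)^\top\big(A(w)-A(u)\big)y(w)
\]
in the power series ring $\R[[u,w]]$. The right side lies in the ideal generated by $w^5-u^5$ and $w^7-u^7$. Taking homogeneous parts of degree $8$, we obtain
\[
w^8-u^8=\alpha(u,w)(w^5-u^5)+\beta(u,w)(w^7-u^7)
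\]
with polynomials $\alpha$ and $\beta$, where $\beta$ is linear. Thus $w^3-1=\beta(1,w)(w^2-1)$ at all five complex fifth roots of unity. Both sides have degree at most $3$, so they coincide. This is false at $w=-1$.

(2) Let $W(a,b)=3b^5-10ab^3+15a^2b$, so that $\partial W/\partial b=15(b^2-a)^2$. For $f\in\R^S$ put
\begin{gather*}
m=\min(f_1,f_2,f_3),\qquad d=\max(f_1,f_2,f_3)-m,\\
a=f_1-m,\qquad b=\min\big(d,(f_4-m)^+\big).
\end{gather*}
Let $R(f)=d\,W(a/d,b/d)$, with $R(f)=0$ if $d=0$. Since $0\leq a,b\leq d$, repeated use of Lemma \ref{lem:quot} gives $R\in\T$. In particular $R$ is Lipschitz. It is unchanged when a constant is added to $f$, and it is nondecreasing in $f_4$. Hence
\[
V(f)=\tfrac13(f_1+f_2+f_3)+\varepsilon R(f)
\]
is a definable mean for a small rational $\varepsilon>0$. We prove that $V$ is not the value of any finite matrix $P$ of real vectors with nonnegative fourth coordinates. In particular, $E_V$ is not representable.

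Suppose that $P$ is such a matrix. Let $0<u<1$ and $f=(u^2,0,1,u)$. Then $V(f)=\frac13(1+u^2)+8\varepsilon u^5$, and $\partial V/\partial f_4=0$ at $f$. Let $x$ be optimal for the maximizer at $f$, and let $y_\tau$ be optimal for the minimizer at $f+\tau\chi_{\{4\}}$, where $\tau>0$. In the notation of Lemma \ref{lem:local},
\[
V(f+\tau\chi_{\{4\}})\geq\ip{P(x,y_\tau)}{f+\tau\chi_{\{4\}}}\geq V(f)+\tau P(x,y_\tau)_4 .
\]
A limit point $y$ of $y_\tau$ as $\tau\to0$ is therefore optimal at $f$ and satisfies $P(x,y)_4=0$. The submatrix given by the supports of $x$ and $y$ has value $V(f)$ at $f$, and all its entries have fourth coordinate $0$. By Theorem \ref{thm:SS}, $V(f)$ is given by one of finitely many rational functions of $u^2$. One of them works for infinitely many $u$. Then $u^5$ is an even function, a contradiction.

(3) Let $V$ be the mean from (2) and $N=\{1,2,3\}$. Put
\[
E(C,f)=\tfrac12E_V(C\cap\{1,2\},f)+\tfrac12E_{\av}(C,f).
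\]
This function is playable and definable, and it satisfies (S1). Suppose that $E=M_G$. Since $E(\{3\},\chi_{\{4\}})=\frac18$, player $3$ has a mixed strategy that always gives outcome $4$ probability at least $\frac18$. Fixing it leaves a matrix $P$ of lotteries for players $1$ and $2$. Its value at $f$ lies between $E(\{1\},f)$ and $E(\{1,3\},f)$, and both equal $\frac12(V(f)+\av f)$. So the matrix with entries $2P_{ab}-\frac14\one$ has value $V$ and nonnegative fourth coordinates. This contradicts what we proved in (2).
\end{proof}

\section{Conclusions and future research}

One connective added to {\L}ukasiewicz logic expresses the power of coalitions in all finite game forms played in joint mixed strategies. Among strictly playable functions, definability with this connective is the only further requirement for an exact finite representation. Several questions remain.
\begin{enumerate}
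\item Which definable functions on the boundary of the playable set are representable? Proposition \ref{prop:ex}(2) points to one obstruction, which arises where an outcome has no marginal effect on the value.
\item Theorem \ref{thm:two} gives $\T(\Delta^\circ(S))=\V(\Delta^\circ(S))$. We do not know whether $\T(\Delta(S))=\V(\Delta(S))$, that is, whether matching pennies remains universal without the assumption of full support.
\item Our constructions produce very large formulas and game forms. It would be useful to bound the number of strategies in terms of the defining formulas and the two margins.
\item If the members of a coalition must randomize independently, rational payoffs can lead to irrational values \cite{vSK}. An exact theorem for that setting needs a richer language, since our formulas take rational values at rational points.
\end{enumerate}

\appendix
\section{Matrix games}\label{app}

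For a real matrix $A$, von Neumann's minimax theorem states that
\[
\val A=\max_x\min_yx^\top Ay=\min_y\max_xx^\top Ay,
\]
where $x$ and $y$ range over probability vectors. Strategies attaining the outer maximum and the outer minimum are \emph{optimal}. The value is nondecreasing in the entries, commutes with nondecreasing affine maps applied to all entries, and satisfies $\val(-A^\top)=-\val A$. We write $\one$ for a vector of ones.

\begin{theorem}[Shapley and Snow \cite{SS}]\label{thm:SS}
Let $A$ have value $v$. There are a set $I$ of rows and a set $J$ of columns with $|I|=|J|$, and optimal strategies $x$ and $y$ supported in $I$ and $J$, such that
\[
(x^\top A)_j=v=(Ay)_i\qquad\text{for all }i\in I,\ j\in J.
\]
If $v\neq0$, they can be chosen so that the submatrix $A_{IJ}$ is nonsingular, and then $v=1/(\one^\top A_{IJ}^{-1}\one)$.
\end{theorem}

\end{document}
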